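# Minimizing the Number of Untils in LTL with Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many distinct "until" subformulae are needed to express a given LTL-definable property of infinite words, when negation, "next" and the past operators may be used freely. For every $k$, we characterize the properties that need at most $k$ by a forbidden pattern of loops in their deterministic parity automata. The minimum is a topological invariant, and it can be computed from such an automaton in polynomial time. Up to an additive constant it is the binary logarithm of the parity index, whereas the classical normal form uses linearly many future subformulae. We also solve the variant in which "until" is restricted to "eventually", and find that the restriction costs at most one subformula. Finally, we show that the least number of future fix-point subformulae in negation normal form is likewise topological and computable.

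## 1 Introduction

Linear temporal logic (LTL) [12] is a standard language for specifying reactive systems, and most algorithms that use it begin with a translation to $\omega$-automata. The temporal operators play unequal roles in such a translation. A past operator or a "next" can be evaluated from finitely many values of its operands. An "until" may remain unresolved forever, so it affects the acceptance condition as well as the states.

This difference is particularly visible in the translation by Lidell and Piterman [10] from LTL with past (pLTL) to limit-deterministic Büchi automata, which builds on Esparza et al. [5] and Azzopardi et al. [1]. Their automaton for a formula $\varphi$ has one accepting component for each guess $M\subseteq\mu(\varphi)$, $N\subseteq\nu(\varphi)$, where $\mu(\varphi)$ and $\nu(\varphi)$ are the sets of future least and greatest fix-point subformulae. Past subformulae add nothing to this guess, however they are nested with future ones. It is then natural to ask how much of a specification can be moved into the past. *What is the least number of untils in a pLTL formula for a given property?* As in [10], repeated subformulae are counted once.

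To our knowledge this number has not been studied. The best upper bound we know comes from the normal form $\bigwedge_i(\mathsf{GF}\pi_i\lor\mathsf{FG}\pi_i')$ of Lichtenstein et al. [9] and Manna and Pnueli [11], in which $\pi_i$ and $\pi_i'$ are pure past. It is linear in the parity index, the least number of priorities of a deterministic parity automaton for the property. The normalization procedures of Esparza et al. [6] reduce the alternation of fix-points, not their number. Etessami and Wilke [7] show that the nesting depth of "until" gives a strict hierarchy, and Thérien and Wilke [16] compute the least nesting depth of "until" and "since" over finite words. Preugschat and Wilke [13] decide expressibility in several fragments given by sets of operators.

In this paper we answer the question exactly. For $k\ge2$, an LTL-definable property can be written with $k$ untils if and only if it can be evaluated in the following way. After a bounded delay, the evaluation moves forward through the phases $1,\dots,k$ and eventually stays in one of them. Phase $j$ uses a parity condition with
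$$2^{k-1}-2^{k-j}+1$$
priorities, whose polarity is chosen on entering the phase. If every until must be an "eventually", there is a single phase with $2^{k-1}$ priorities. Both conditions describe levels of Wagner's hierarchy [18] and can be tested in polynomial time on a deterministic parity automaton. Hence the two minima are topological invariants, they are logarithmic in the parity index, and they differ by at most one.

These results allow negation. For negation normal form, where the relevant quantity is $|\mu(\varphi)|+|\nu(\varphi)|$, we prove topological invariance and computability but give no closed form. Throughout, we minimize the number of untils only, and place no bound on the size of the past part of a formula.

Section 2 fixes notation. Section 3 defines labellings, which formalize evaluation in phases, and relates them to automata. Section 4 derives a labelling from a formula, and Section 5 derives a formula from a labelling and states the characterization. Section 6 treats negation normal form, and Section 7 concludes.

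## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and $\equiv$ for congruence modulo 2. The number $\mathbf 1[P]$ is 1 if $P$ holds and 0 otherwise.

### 2.1 Words and Parity Automata

Alphabets are finite. For an infinite word $w=\sigma_0\sigma_1\cdots$, we denote by $w_{0t}$ its prefix of length $t$. A map $g:\Sigma^\omega\to\Gamma^\omega$ is *continuous* if each letter of $g(w)$ is determined by a finite prefix of $w$. A language $L$ *reduces* to $K$ if $L=g^{-1}(K)$ for a continuous $g$. Reducibility between $\omega$-regular languages is decidable [18]. A quantity is a *topological invariant* if it agrees on languages that reduce to each other.

A *deterministic parity automaton* (DPA) has a finite set $Q$ of states, each carrying a priority in $\mathbb N$. We assume that all states are reachable, and write $\delta(u)$ for the state reached on the finite word $u$. Unlike [10], we let a run be accepting if the *largest* priority seen infinitely often is even. A *loop* is the set of states of a closed walk of positive length. We write $\alpha(S)$ for the largest priority in a loop $S$.

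### 2.2 Linear Temporal Logic with Past

Formulae over a finite set $AP$ of variables are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf Y\varphi\mid\varphi\,\mathsf S\,\varphi .$$
They are interpreted as usual on infinite words over $\mathcal P(AP)$. The operators $\mathsf U$ and $\mathsf S$ are non-strict, and $\mathsf Y\psi$ is false at position 0. We use the standard Boolean abbreviations, including exclusive or $\oplus$, as well as $\mathsf F\psi=\top\,\mathsf U\,\psi$, $\mathsf G\psi=\neg\mathsf F\neg\psi$ and $\mathsf O\psi=\top\,\mathsf S\,\psi$. A formula without $\mathsf X$ and $\mathsf U$ is *pure past*. The language $\mathcal L(\varphi)$ consists of the words that satisfy $\varphi$ at position 0. Such languages are called *definable*; they are exactly the LTL-definable ones.

**Definition 1 (Until and eventuality counts).** An *until* of $\varphi$ is a subformula rooted with $\mathsf U$. It is an *eventuality* if its left operand is $\top$. For a definable language $L$, let $\mathrm{uc}(L)$ be the least number of distinct untils in a formula with language $L$. Let $\mathrm{ec}(L)$ be the same minimum over formulae whose untils are all eventualities.

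We use two classical and effective facts. Here "first-order" means definable in first-order logic with the order on positions.

- A set $E$ of non-empty finite words is first-order if and only if there is a pure past formula that holds at position $t$ of a word exactly when $\sigma_0\cdots\sigma_t\in E$ [8, 9].
- Every definable language is defined by a Boolean combination of formulae $\mathsf{GF}\pi$ with $\pi$ pure past [9].

The following consequence is also well known (compare Thomas [17]).

**Lemma 1.** *From a formula $\varphi$ one can compute a DPA for $\mathcal L(\varphi)$ such that $\{u\mid\delta(u)=q\}$ is first-order for every state $q$.*

*Proof.* Write $\varphi$ as a Boolean combination of $\mathsf{GF}\pi_1,\dots,\mathsf{GF}\pi_n$, and let $z_t$ be the vector of truth values of the $\pi_i$ at position $t$. Satisfaction of $\varphi$ depends only on the set $Z$ of vectors that occur infinitely often.

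Let $Z_t=\{z_{t'+1},\dots,z_t\}$, where $t'<t$ is the previous occurrence of $z_t$, or $-1$ if there is none. Then $Z_t\subseteq Z$ for all large $t$, and $Z_t=Z$ infinitely often. Give $\sigma_0\cdots\sigma_t$ the priority $2|Z_t|$ if the Boolean combination is true for $Z=Z_t$, and $2|Z_t|+1$ otherwise. Give the empty word priority 0.

The words of each priority form a first-order set. Take the product of the minimal automata of these sets. The words leading to a given state form a finite Boolean combination of right quotients of first-order sets, which is first-order. ∎

## 3 Labellings and Chains

This section presents the part of Wagner's theory [18] that we need. Its ideas are not new, but we give proofs because we use them in a particular form.

### 3.1 Labellings

A *profile* is a non-empty sequence $\vec m=(m_1,\dots,m_r)$ of positive integers. Its *labels* are $(0,0)$ and the pairs $(j,s)\in[r]\times\{0,1\}$. We call $j$ the *phase* and $s$ the *sign* of a label. We write $\lambda\sqsubseteq\lambda'$ if $\lambda=\lambda'$ or $\lambda$ has a smaller phase than $\lambda'$.

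**Definition 2 (Labellings).** An *$\vec m$-labelling* of $L\subseteq\Sigma^\omega$ assigns to each finite word $u$ a label $\ell(u)$ and a *rank* $c(u)\in\mathbb N$ such that:

1. $\ell(\epsilon)=(0,0)$, and $\ell(u)\sqsubseteq\ell(u\sigma)$ for every letter $\sigma$.
2. If $u$ has phase $j\ge1$, then $c(u)<m_j$.
3. For every infinite word $w$, the label $(j,s)$ of all sufficiently long prefixes has $j\ge1$, and $w\in L$ if and only if $s+\limsup_t c(w_{0t})$ is even.

We call $(j,s)$ the *final label* of $w$, and the $\limsup$ its *final rank*. By König's lemma, there is a length $D$ at which all words have positive phase. A labelling need not be computable. It is *first-order* if its ranks are bounded and, for each label and rank, the words that receive them form a first-order set.

**Lemma 2.** *If $L$ reduces to $K$ and $K$ has an $\vec m$-labelling, then so does $L$.*

*Proof.* Let $L=g^{-1}(K)$. Let $\bar g(u)$ be the longest word of length at most $|u|$ that is a prefix of $g(uw)$ for all $w$. Then $\bar g$ preserves the prefix order, and $\bar g(w_{0t})$ converges to $g(w)$. Give $u$ the label of $\bar g(u)$. As the rank of $u\sigma$, take the largest rank of a prefix of $\bar g(u\sigma)$ that is at least as long as $\bar g(u)$ and has the same label as $\bar g(u\sigma)$. Then $w$ and $g(w)$ have the same final label and final rank. ∎

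**Definition 3 (Threshold profiles).** Let $\vec m^{\mathsf U}_0=\vec m^{\mathsf F}_0=(1)$ and $\vec m^{\mathsf U}_1=\vec m^{\mathsf F}_1=(1,1)$. For $k\ge2$, let
$$\vec m^{\mathsf U}_k=\big(2^{k-1}-2^{k-j}+1\big)_{j=1,\dots,k}\qquad\text{and}\qquad\vec m^{\mathsf F}_k=\big(2^{k-1}\big).$$

For $k=2,3,4$, the profile $\vec m^{\mathsf U}_k$ is $(1,2)$, $(1,3,4)$ and $(1,5,7,8)$. For $k\ge2$, one obtains $\vec m^{\mathsf U}_{k+1}$ by adding $2^{k-1}$ to every entry of $\vec m^{\mathsf U}_k$ and placing a 1 in front.

### 3.2 Labellings and Automata

**Definition 4 (Chains and boundedness).** An *$(n,s)$-chain* in a DPA is a sequence of loops $S_0\subset\dots\subset S_{n-1}$ with $\alpha(S_i)\equiv s+i$. Its *length* is $n$. Given a profile $(m_1,\dots,m_r)$, let $B_{r+1}=Q$. For $j=r,\dots,1$ and $s\in\{0,1\}$, let
$$P_j^s=\{q\mid\text{some $(m_j,s)$-chain inside $B_{j+1}$ is reachable from $q$}\},\qquad B_j=P_j^0\cap P_j^1 .$$
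The DPA is *$\vec m$-bounded* if $B_1$ contains no loop.

All these sets are closed under predecessors, and $B_j\subseteq P_j^s\subseteq B_{j+1}$. Intuitively, a state is in $B_j$ if it is still too early to commit to a sign for phase $j$.

**Lemma 3.** *If $L$ has an $\vec m$-labelling, then every DPA for $L$ is $\vec m$-bounded.*

*Proof.* We show by downward induction on $j$ that $\delta(u)\in P_j^s$ implies $\ell(u)\sqsubseteq(j,s)$. It follows that words leading into $B_j$ have phase less than $j$. A loop in $B_1$ would then give an infinite word of final phase 0, which is impossible.

Let $\delta(u)\in P_j^s$. Write $m=m_j$, and extend $u$ to a word leading into an $(m,s)$-chain $S_0\subset\dots\subset S_{m-1}$ inside $B_{j+1}$. Among the further extensions whose runs stay in $S_{m-1}$, choose $u'$ with a maximal label $(j',s')$. All extensions of $u'$ within $S_{m-1}$ have this label, so $j'\ge1$. Moreover $j'\le j$, by the induction hypothesis or because $j=r$. We are done unless $j'=j$ and $s'\ne s$, so assume this.

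We claim that, for each $i<m$, every extension of $u'$ within $S_{m-1}$ that ends in $S_i$ has a proper extension within $S_i$ of rank at least $i+1$. We use induction on $i$. Continue the given word forever within $S_i$, visiting every state of $S_i$ infinitely often. If $i>0$, also return infinitely often to $S_{i-1}$ and apply the claim for $i-1$. The resulting word has final rank $c\ge i$. The automaton and the labelling agree on it, so $s'+c\equiv s+i$. Hence $c\ne i$, which proves the claim.

For $i=m-1$ we obtain a word of phase $j$ and rank at least $m_j$, a contradiction. ∎

The converse uses the standard reassignment of priorities by chain lengths; see Carton and Maceiras [2].

**Lemma 4.** *If some DPA for $L$ is $\vec m$-bounded, then $L$ has an $\vec m$-labelling. If the DPA is as in Lemma 1, the labelling is first-order.*

*Proof.* Give phase 0 to the states in $B_1$, and phase $j$ to those in $B_{j+1}\setminus B_j$. Phases never decrease along transitions. The empty word and the words leading into $B_1$ receive label $(0,0)$ and rank 0.

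For any other word $u$, let $j$ be the phase of $\delta(u)$, and let $v$ be the shortest non-empty prefix of $u$ that leads to a state of phase $j$. Put $\ell(u)=(j,s)$ with $s=\mathbf 1[\delta(v)\in P_j^1]$. Since $\delta(v)\notin B_j$, we have $\delta(v)\notin P_j^{1-s}$. The strongly connected component of $\delta(u)$ lies in $B_{j+1}$, and therefore contains no $(m_j,1-s)$-chain.

For a loop $S$, let $h_s(S)\ge0$ be the largest $n$ such that $S$ contains an $(n,1-s)$-chain. Then $s+h_s(S)\equiv\alpha(S)$, since otherwise $S$ itself would extend a longest such chain. For a state $q$, let $S_q$ be the union of the loops through $q$ in which $q$ has the largest priority. This is a loop or the empty set. Put $c(u)=h_s(S_{\delta(u)})$, where $h_s(\varnothing)=0$. Then $c(u)<m_j$.

Suppose that the run on $w$ visits exactly the states of $S$ infinitely often. As $B_1$ contains no loop, the final label $(j,s)$ has $j\ge1$. Let $q\in S$ have priority $\alpha(S)$. We have $S_p\subseteq S_q$ for all $p\in S$, so the final rank is $h_s(S_q)$. Moreover $s+h_s(S_q)\equiv\alpha(S_q)=\alpha(S)$, as required.

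Finally, the label and rank of $u$ are first-order definable from the states reached on its prefixes. ∎

## 4 From pLTL to Labellings

### 4.1 The Idea Behind the Construction

We remove one innermost until at a time, as Courcoubetis and Yannakakis [3] do for Markov chains. After a finite prefix, the values of an until with propositional operands are known except on a last stretch of positions, where they are all equal. There are thus two candidate histories.

We follow the history in which the until is false on that stretch, and treat its ranks as provisional. When the stretch is resolved, we report the ranks of the correct history, shifted above all provisional ones. This doubles the largest number of ranks. One new phase accounts for an initial period in which the two histories have incompatible labels. The effect on the language resembles a restricted form of Duparc's erasing operation [4].

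### 4.2 Adding One Until

Let $a,b\in AP$ and $x\notin AP$. We treat together the *until case*, in which $\xi=a\,\mathsf U\,b$, and the *eventuality case*, in which $\xi=\mathsf Fb$. For a word $w$ over $\mathcal P(AP)$, let $\hat w$ be obtained by adding $x$ at the positions where $\xi$ holds. Given a language $K$ over $\mathcal P(AP\cup\{x\})$, let $L=\{w\mid\hat w\in K\}$.

A letter is *decisive of type 1* if it contains $b$. In the until case, it is *decisive of type 0* if it contains neither $a$ nor $b$. Let $I$ be the set of types, so that $I=\{0,1\}$ in the until case and $I=\{1\}$ in the eventuality case.

A finite word $u$ determines the values of $\xi$ up to and including its last decisive letter. For $i\in\{0,1\}$, let $u^i$ be $u$ with these values recorded in $x$, and with $x$ set to $i$ at the remaining positions. The semantics of $\mathsf U$ gives the following.

- **(a)** If $\sigma$ is not decisive, then $(u\sigma)^i$ extends $u^i$ for both $i$.
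- **(b)** If $\sigma$ is decisive of type $i$, then $(u\sigma)^0=(u\sigma)^1$. This word extends $u^i$, and it is a prefix of $\hat w$ whenever $w$ extends $u\sigma$.
- **(c)** If $w$ has finitely many decisive letters, then $u^0$ is a prefix of $\hat w$ for all sufficiently long prefixes $u$ of $w$.

**Lemma 5.** *In the until case, if $K$ has an $\vec m^{\mathsf U}_k$-labelling, then $L$ has an $\vec m^{\mathsf U}_{k+1}$-labelling. In the eventuality case, if $k\ge1$ and $K$ has an $\vec m^{\mathsf F}_k$-labelling, then $L$ has an $\vec m^{\mathsf F}_{k+1}$-labelling.*

*Proof.* Let $(\ell,c)$ be the labelling of $K$, and let $m_1,m_2,\dots$ be the entries of its profile. Put $e=1$ in the until case and $e=0$ in the eventuality case.

Call $u$ *early* if $u^0$ or $u^1$ has phase 0. A *bound* of $u$ is a label $\lambda$ of positive phase such that $\lambda\sqsubseteq\ell(u^i)$ for all $i\in I$. A word that is not early is *anchored* if it has a bound, and *split* otherwise. Split words occur only in the until case, and they are those with $\{\ell(u^0),\ell(u^1)\}=\{(1,0),(1,1)\}$.

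By (a) and (b), an extension of a word that is not early is not early, and a bound of $u$ is a bound of all its extensions. Sufficiently long words are not early. Thus the prefixes of an infinite word are first early, then possibly split, and then possibly anchored.

Give early words the label $(0,0)$ and rank 0. Give a split word $u$ the label $\ell(u^0)$ and rank 0. If $u$ and $u\sigma$ are both split, then $\sigma$ is not decisive, so their labels agree by (a). If all long prefixes of $w$ are split, then $w$ and $\hat w$ have the same final label by (c). Both have final rank 0, since $m_1=1$ in the until case. Such words $w$ are therefore classified correctly.

It remains to treat anchored words $u$. For the shortest anchored prefix of $u$, fix a bound of the form $(1,s_0)$, depending on that prefix only. Below, $w$ is a word with an anchored prefix, and $s^*$ and $c^*$ are the final sign and final rank of $\hat w$.

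*Case $k=0$.* Give $u$ the label $(2,s_0)$ and rank 0. Both $u^0$ and $u^1$ have the maximal label $(1,s_0)$, so $s^*=s_0$ and $c^*=0$. This is a $(1,1)$-labelling.

*Case $k=1$.* Give $u$ the label $(1+e,\,1-s_0)$. Its rank is 1 if $u^0$ has sign $s_0$, and 0 otherwise. Here $c^*=0$ and $1-s_0+\mathbf 1[s^*=s_0]\equiv s^*$. So it suffices to show that $w$ has final rank $\mathbf 1[s^*=s_0]$.

If $w$ has finitely many decisive letters, this follows from (c). If it has infinitely many and $s^*=s_0$, it follows from (b). In the remaining case, the final label of $\hat w$ lies above $(1,s_0)$ and has a different sign, so it is the maximal label $(2,s^*)$. Some prefix $u$ of $w$ that ends in a decisive letter has $\ell(u^0)=(2,s^*)$. For every longer prefix $v$, the word $v^0$ extends $u^0$, so $v$ has rank 0.

We obtain a labelling of profile $(1,2)$ in the until case and $(2)$ in the eventuality case.

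*Case $k\ge2$.* Let $d=2^{k-1}$. This number is even, and $m_j\le d$ for all $j$. Define the *anchor* $A(u)$ as follows.

- If $u$ ends in a decisive letter, then $A(u)=\ell(u^1)$.
- Otherwise, $A(u)$ is the anchor of the preceding prefix if that prefix is anchored, and $(1,s_0)$ if it is not.

By induction, $A(u)$ is a bound of $u$. Hence $A(u)\sqsubseteq A(u\sigma)$. If $A(u)=(j,s)$, we give $u$ the label $(j+e,s)$ and the following rank.

- If $u$ does not end in a decisive letter, its rank is $c(u^0)+\mathbf 1[\text{the sign of }u^0\text{ is not }s]$. This is at most $d$.
- If $u$ ends in a decisive letter, let $v$ be its longest proper prefix that does so, or $\epsilon$ if there is none. The rank of $u$ is $d$ plus the largest rank of a prefix of $u^1$ that is longer than $v$ and has label $A(u)$.

In both cases the rank is less than $m_j+d$, as the new profile requires.

If $w$ has infinitely many decisive letters, then by (b) its anchors stabilize at the final label of $\hat w$. Thus $w$ has final sign $s^*$ and final rank $d+c^*$. Otherwise its anchors stabilize with some sign $s$, and by (c) its final rank is $c^*+\mathbf 1[s^*\ne s]$. In both cases the sum of the final sign and the final rank of $w$ is congruent to $s^*+c^*$. ∎

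**Proposition 1.** *If $\varphi$ has at most $k$ untils, then $\mathcal L(\varphi)$ has an $\vec m^{\mathsf U}_k$-labelling. If they are all eventualities, it has an $\vec m^{\mathsf F}_k$-labelling.*

*Proof.* We use induction on $k$. The truth of a formula without untils is determined by the prefix of some fixed length $D\ge1$. Giving shorter words phase 0, and recording the verdict in the sign from then on, yields a $(1)$-labelling.

Let $\varphi$ have at most $k+1$ untils. We may assume that it has at least one, by conjoining $\mathsf F\top$ otherwise. Choose an until $\beta\,\mathsf U\,\gamma$ such that $\beta$ and $\gamma$ have no untils, and replace all its occurrences by a fresh variable $x$. The result has at most $k$ untils. Let $K$ be its language over $\mathcal P(AP\cup\{a,b,x\})$, where $a$ and $b$ are also fresh.

The induction hypothesis and Lemma 5 give the required labelling for $L=\{w\mid\hat w\in K\}$. For $k=0$ the until case serves both statements, because $\vec m^{\mathsf U}_1=\vec m^{\mathsf F}_1$. The map that adds $a$ where $\beta$ holds and $b$ where $\gamma$ holds is continuous, and it reduces $\mathcal L(\varphi)$ to $L$. Lemma 2 completes the proof. ∎

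## 5 From Labellings to pLTL

### 5.1 Using an Until Twice

A formula that meets the bound of Proposition 1 draws two pieces of information from the same until. Its value at position 0 records a change of sign, and its value in the limit records one binary digit of the final rank.

For example, the formula $\neg a\,\mathsf U\,(a\land(b\leftrightarrow\mathsf{GF}p))$ has three untils. Let $\mathit{after}=\mathsf{YO}a$ and $\mathit{first}=a\land\neg\mathit{after}$, and put
$$\psi_1=\neg\mathit{first}\ \mathsf U\ \big((\mathit{first}\land b)\lor(\mathit{after}\land p)\big),\qquad\psi_2=\mathsf F(\mathit{after}\land\neg\psi_1).$$
If $a$ never holds, both are false. Otherwise, $\psi_1$ at position 0 gives the value of $b$ at the first $a$, and after that point $\psi_1$ behaves as $\mathsf Fp$. Hence $\psi_1\oplus\psi_2$ has the same language as the original formula, with two untils.

For the general construction, fix a first-order labelling of $L$. We attach to position $t$ the label and rank of $w_{0t}$. By Section 2.2, there are pure past formulae with the following meanings at position $t$.

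- $\mathit{ph}_{>i}$: the phase is greater than $i$.
- $\mathit{new}$: we have $t>0$, and the phases at $t-1$ and $t$ differ.
- $\mathit{flip}_i$: we have $t>0$, the phase at $t-1$ is $i$, and the signs at $t-1$ and $t$ differ.

Each $\mathit{flip}_i$ implies $\mathit{new}$ and holds at most once. The final sign is the parity of the number of indices $i$ for which $\mathit{flip}_i$ holds somewhere. Let $D$ be a length at which all words have positive phase, and put
$$\psi_0=\bigvee_{t\le D}\mathsf X^t\mathit{flip}_0 .$$
This formula has no untils, and it holds at position 0 exactly when $\mathit{flip}_0$ holds somewhere.

If the profile is $(1)$, then $\neg\psi_0$ defines $L$. If it is $(1,1)$, then $\neg(\psi_0\oplus\mathsf F\mathit{flip}_1)$ does. This settles $k\le1$, so we assume $k\ge2$ in the two constructions that follow.

### 5.2 Computing the Final Rank

For the profiles $\vec m^{\mathsf U}_k$ and $\vec m^{\mathsf F}_k$, ranks in positive phases are less than $2^{k-1}$. We write them with $k-1$ binary digits, the most significant first. Let $\mathit{bit}_i$ be a pure past formula stating that the phase is positive and the $i$th digit of the rank is 1.

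**Lemma 6.** *Let the final rank $c$ of $w$ have digits $c_1\cdots c_{k-1}$, and let $n\le k-1$. Suppose that $\xi_1,\dots,\xi_n$ are formulae such that, at all sufficiently late positions of $w$, each $\xi_i$ agrees with*
$$\mathsf F\Big(\mathit{bit}_i\land\bigwedge_{h\in[i-1]}(\mathit{bit}_h\leftrightarrow\xi_h)\Big).$$
*Then $\xi_i$ has truth value $c_i$ at all sufficiently late positions.*

*Proof.* We use induction on $i$. At sufficiently late positions the rank is at most $c$, and the operand of $\mathsf F$ states that the rank begins with $c_1\cdots c_{i-1}1$. If $c_i=1$, this holds whenever the rank is $c$, and so infinitely often. If $c_i=0$, such a rank would exceed $c$. ∎

Suppose that the profile is $\vec m^{\mathsf F}_k$. Define $\xi_1,\dots,\xi_{k-1}$ recursively to be the formulae displayed in Lemma 6. An eventuality that holds at all late positions holds everywhere, so $\mathsf G\xi_{k-1}$ holds exactly when $c$ is odd. Hence $\neg(\psi_0\oplus\mathsf G\xi_{k-1})$ defines $L$ with $k$ eventualities.

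### 5.3 Constructing the Formula

Suppose now that the profile is $\vec m^{\mathsf U}_k$. The $i$th until first waits to see whether the sign changes at the end of phase $i$. It is *released* from this task when the phase exceeds $i$, or when an earlier until shows that the phase will never change again. From then on it computes the $i$th digit of the final rank.

For $i=1,\dots,k-1$ in turn, define
$$\begin{aligned}
\rho_i&=\mathit{ph}_{>i}\lor\bigvee_{h\in[i-1]}(\mathsf Y\rho_h\land\neg\psi_h),\\
\iota_i&=\rho_i\land\neg\mathsf Y\rho_i,\\
\theta_i&=\mathit{new}\lor\Big(\mathit{bit}_i\land\bigwedge_{h\in[i-1]}(\mathit{bit}_h\leftrightarrow\psi_h)\Big),\\
\psi_i&=\neg\iota_i\ \mathsf U\ \big((\iota_i\land\kappa_i)\lor(\mathsf Y\rho_i\land\theta_i)\big),
\end{aligned}$$
where $\kappa_i=\mathit{flip}_i$ for $i<k-1$ and $\kappa_{k-1}=\neg\mathit{flip}_{k-1}$. Finally, let
$$\psi_k=\mathsf F(\mathsf Y\rho_{k-1}\land\neg\psi_{k-1}),\qquad\Phi=\neg(\psi_0\oplus\psi_1\oplus\dots\oplus\psi_k).$$
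The untils of $\Phi$ are $\psi_1,\dots,\psi_k$.

**Lemma 7.** *Let $w$ be a word and $i\in[k-1]$. There is $t_i\in\{1,2,\dots,\infty\}$ such that:*

1. *$\rho_i$ holds exactly at the positions $t\ge t_i$.*
2. *At positions $t>t_i$, the formula $\psi_i$ agrees with $\mathsf F\theta_i$.*
3. *$\psi_i$ holds at position 0 if and only if $t_i<\infty$ and $\kappa_i$ holds at $t_i$.*
4. *If $\mathit{flip}_i$ holds at $t$, then $t=t_i$.*

*Proof.* We use induction on $i$. For $h\in[i-1]$, the formula $\mathsf Y\rho_h\land\neg\psi_h$ holds at $t$ exactly when $t>t_h$ and $\theta_h$ fails from $t$ onward. Thus every disjunct of $\rho_i$ is false at position 0 and stays true once it is true. This gives item 1.

It follows that $\iota_i$ holds only at $t_i$, and that $\mathsf Y\rho_i$ holds exactly after $t_i$. Before $t_i$, the left operand of $\psi_i$ is true and the right one is false. At $t_i$, the left operand is false and the right one agrees with $\kappa_i$. After $t_i$, the left operand is true and the right one agrees with $\theta_i$. This gives items 2 and 3.

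If $\mathit{flip}_i$ holds at $t$, then $\mathit{ph}_{>i}$ first holds at $t$. Moreover $\mathit{new}$, and hence every $\theta_h$, holds at $t$. So no other disjunct of $\rho_i$ holds before $t$, which gives item 4. ∎

**Lemma 8.** *$\mathcal L(\Phi)=L$.*

*Proof.* Let $w$ have final label $(j,s)$ and final rank $c$, with digits $c_1\cdots c_{k-1}$. Write $y_i=\mathbf 1[w\models\psi_i]$. We must show that $y_0+\dots+y_k\equiv s+c$.

For $0\le i<k-1$, we have $y_i=\mathbf 1[w\models\mathsf F\mathit{flip}_i]$, by the choice of $\psi_0$ and items 3 and 4 of Lemma 7. The same items give $y_{k-1}=\mathbf 1[t_{k-1}<\infty]-\mathbf 1[w\models\mathsf F\mathit{flip}_{k-1}]$. Hence
$$y_0+\dots+y_{k-1}\equiv s+\mathbf 1[t_{k-1}<\infty].\tag{1}$$

Let $n\in\{0,\dots,k-1\}$ be largest such that $t_1,\dots,t_n$ are finite. Since $\mathit{new}$ holds only finitely often, item 2 lets us apply Lemma 6. So $\psi_i$ eventually has the constant value $c_i$, for every $i\in[n]$.

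Suppose that $n=k-1$. After $t_{k-1}$, the formula $\psi_{k-1}$ agrees with an eventuality, so it fails somewhere in that range exactly when $c_{k-1}=0$. Thus $y_k\equiv c+1$. With (1), the sum is congruent to $s+c$.

Suppose that $n<k-1$. Then $\rho_{n+1}$ never holds. Its first disjunct gives $j\le n+1$, and its other disjuncts give $c_1=\dots=c_n=1$. Using the bound on ranks in phase $j$, we obtain
$$2^{k-1}-2^{k-1-n}\ \le\ c\ \le\ 2^{k-1}-2^{k-j}\ \le\ 2^{k-1}-2^{k-1-n}.$$
Equality holds throughout, so $c$ is even.

Furthermore, no $\rho_i$ with $i>n$ ever holds. This follows by induction on $i$, because each disjunct of $\rho_i$ implies either $\rho_{n+1}$ or some $\mathsf Y\rho_h$ with $n<h<i$. Hence $t_{k-1}=\infty$ and $y_k=0$. With (1), the sum is congruent to $s$, and so to $s+c$. ∎

### 5.4 The Characterization

**Theorem 1.** *Let $L$ be a definable language, $\mathcal A$ any DPA for $L$, and $k\ge0$. The following are equivalent:*

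1. *$\mathrm{uc}(L)\le k$.*
2. *$L$ has an $\vec m^{\mathsf U}_k$-labelling.*
3. *$\mathcal A$ is $\vec m^{\mathsf U}_k$-bounded.*

*The same holds with $\mathrm{ec}(L)$ and $\vec m^{\mathsf F}_k$. Formulae that attain the two minima can be computed from any formula for $L$.*

*Proof.* Item 1 implies item 2 by Proposition 1. Items 2 and 3 are equivalent by Lemmas 3 and 4. Assume item 2. By Lemma 3, the DPA of Lemma 1 is bounded for the same profile, so Lemma 4 yields a first-order labelling. Sections 5.1 to 5.3 turn it into a formula as required by item 1. The construction of this DPA, the test for boundedness and the construction of the formula are all effective. ∎

**Corollary 1.** *If $L$ and $K$ are definable and $L$ reduces to $K$, then $\mathrm{uc}(L)\le\mathrm{uc}(K)$ and $\mathrm{ec}(L)\le\mathrm{ec}(K)$. Given a DPA whose language is known to be definable, both counts can be computed in polynomial time.*

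*Proof.* The first statement follows from Lemma 2. For the second we use the usual test for chains (compare Wilke and Yoo [19]). A state $q$ lies in the smallest loop of an $(n,s)$-chain exactly when there are priorities $p_0<\dots<p_{n-1}$, with $p_i\equiv s+i$, such that each $p_i$ is the largest priority of some loop through $q$. This is decided by computing strongly connected components, so boundedness can be tested in polynomial time. The test succeeds once $2^{k-1}>|Q|$. ∎

Let $m(L)$ be the greatest length of a chain in a DPA for $L$. This number does not depend on the DPA, and the parity index of $L$ is $m(L)$ or $m(L)+1$ [2, 18].

**Corollary 2.** *Let $L$ be definable. If $m(L)=1$, then $\mathrm{uc}(L)=\mathrm{ec}(L)\le2$. Otherwise*
$$1+\lceil\log_2m(L)\rceil\ \le\ \mathrm{uc}(L)\ \le\ \mathrm{ec}(L)\ \le\ 2+\lfloor\log_2m(L)\rfloor .$$
*In particular, the counts differ by at most one, and they agree unless $m(L)$ is a power of two. For every $k\ge2$ there is a definable $L$ with $\mathrm{uc}(L)=k$ and $\mathrm{ec}(L)=k+1$.*

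*Proof.* If $2^{k-1}>m(L)$, then $B_1$ is empty for the profile $\vec m^{\mathsf F}_k$. This gives the upper bounds. For $m(L)=1$ the counts are equal, since the two profiles coincide for $k\le1$.

A chain of length $n+1$ contains an $(n',0)$-chain and an $(n',1)$-chain for every $n'\le n$. So if a chain is longer than every entry of a profile, its loops lie in every $B_j$. No entry of $\vec m^{\mathsf U}_k$ exceeds $\max(1,2^{k-1})$, which gives the lower bound.

For the last statement, let $d=2^{k-1}$. Let $\pi$ state that the largest number occurring infinitely often on $k-1$ variables, read as binary digits, is even. With fresh variables $a$ and $b$, let
$$L=\mathcal L\big(\neg a\,\mathsf U\,(a\land(b\leftrightarrow\pi))\big).$$
This language has an $\vec m^{\mathsf U}_k$-labelling that uses phase 1 before the first $a$ and phase $k$ from then on. In its natural DPA, both a $(d,0)$-chain and a $(d,1)$-chain are reachable from the loop that waits for $a$. Hence $\mathrm{uc}(L)\le k<\mathrm{ec}(L)$, and the counts differ by at most one. ∎

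**Remark 1.** Along a chain, the set of satisfied formulae of the form $\mathsf{GF}\pi$, with $\pi$ pure past, can only grow. A Boolean combination of such formulae that defines $L$ therefore uses at least $m(L)-1$ of them. Corollary 2 thus improves exponentially on the number of future subformulae in the classical normal form.

**Remark 2.** The operator $\mathsf X$ occurs only in $\psi_0$, which can be replaced by $\mathsf F\mathit{flip}_0$. So if subformulae rooted with $\mathsf X$ are counted as well, the minimum is $\mathrm{uc}(L)$ or $\mathrm{uc}(L)+1$.

## 6 Negation Normal Form

The translation in [10] takes formulae in *negation normal form*. These are built from $\top$, $\bot$ and literals using $\land$, $\lor$, $\mathsf X$, the operators $\mathsf Y$ and $\mathsf S$ with their weak versions, and $\mathsf U$ with its weak version $\mathsf W$. The other operators of [10] are abbreviations, and expanding them does not increase the counts below. The sets $\mu(\varphi)$ and $\nu(\varphi)$ consist of the subformulae rooted with $\mathsf U$ and $\mathsf W$, respectively.

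The negation of an until can be written with one $\mathsf W$, and conversely. So the least value of $|\mu(\varphi)|+|\nu(\varphi)|$ for a language $L$ lies between $\mathrm{uc}(L)$ and $2\,\mathrm{uc}(L)$. To compute it exactly, we compare $L$ with finitely many universal formulae.

**Definition 5 (Universal formulae).** Let $\tau=(\mathsf{op}_1,\dots,\mathsf{op}_k)\in\{\mathsf U,\mathsf W\}^k$. Using variables $p_{i,J}$, $q_{i,J}$ and $r_J$, and writing $\upsilon_J=\bigwedge_{h\in J}\upsilon_h$, define
$$\upsilon_i=\Big(\bigvee_{J\subseteq[i-1]}p_{i,J}\land\upsilon_J\Big)\ \mathsf{op}_i\ \Big(\bigvee_{J\subseteq[i-1]}q_{i,J}\land\upsilon_J\Big),\qquad\Upsilon_\tau=\bigvee_{J\subseteq[k]}r_J\land\upsilon_J .$$

We need the first-order version of the Büchi–Landweber theorem, due to Selivanov and to Rabinovich and Thomas.

**Lemma 9 ([14, 15]).** *Consider a game in which, in round $t$, the first player chooses $\sigma_t\in\Sigma$ and the second answers with $\gamma_t\in\Gamma$. Suppose that the plays won by the second player form a first-order subset of $(\Sigma\times\Gamma)^\omega$. If the second player has a winning strategy, then she has one in which, for each $\gamma$, the words $\sigma_0\cdots\sigma_t$ answered by $\gamma$ form a first-order set.*

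**Theorem 2.** *Let $L$ be definable and $k_\mu,k_\nu\ge0$. The following are equivalent:*

1. *$L$ is defined by a formula $\varphi$ in negation normal form with $|\mu(\varphi)|\le k_\mu$ and $|\nu(\varphi)|\le k_\nu$.*
2. *$L$ reduces to $\mathcal L(\Upsilon_\tau)$ for some $\tau$ with $k_\mu$ entries $\mathsf U$ and $k_\nu$ entries $\mathsf W$.*

*Consequently item 1 is decidable, and the least value of $|\mu(\varphi)|+|\nu(\varphi)|$ is a computable topological invariant of $L$.*

*Proof.* Assume item 1, and let $k=k_\mu+k_\nu$. List $\mu(\varphi)\cup\nu(\varphi)$ as $\xi_1,\dots,\xi_k$ with subformulae first, padding the list with $\top\,\mathsf U\,\top$ and $\top\,\mathsf W\,\top$ as needed. Let $\tau$ be the sequence of root operators, and let $D$ bound the nesting depth of $\mathsf X$ in $\varphi$. Put $D_i=(k+1-i)D$. For a word $w$, let $z_i(t)$ be the truth value of $\xi_i$ at position $t+D_i$.

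We claim the following for all $i\in[k]$, all $t$ and all $t'\le t+D_i$.

- The values at $t'$ of the operands of $\xi_i$ are monotone Boolean functions of $z_1(t),\dots,z_{i-1}(t)$.
- The value at $t'$ of $\xi_i$ is a monotone Boolean function of $z_1(t),\dots,z_i(t)$.
- These functions are determined by $t$, $t'$ and the letters of $w$ up to position $t+(k+1)D$.

We use induction on $i$. Unfolding the next and past operators expresses an operand at $t'$ as a positive combination of literals and of formulae $\xi_h$ with $h<i$, all at positions up to $t'+D$. Since $t'+D\le t+D_h$, the induction hypothesis applies. The expansion law for $\mathsf U$ or $\mathsf W$ then expresses $\xi_i$ at $t'$ positively in terms of $z_i(t)$ and of the operands at positions before $t+D_i$. This proves the claim.

Define a word $g(w)$ as follows. The variable $p_{i,J}$ holds at $t$ if the function for the left operand of $\xi_i$ at $t+D_i$ is true on the characteristic vector of $J$. The variable $q_{i,J}$ is defined in the same way from the right operand. The same unfolding expresses $\varphi$ at position 0 as a monotone function of $z_1(0),\dots,z_k(0)$. This function defines the variables $r_J$ at position 0, and they are false elsewhere.

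The map $g$ is continuous. By induction on $i$, the formula $\upsilon_i$ has value $z_i(t)$ at position $t$ of $g(w)$. Hence $g$ reduces $L$ to $\mathcal L(\Upsilon_\tau)$.

Conversely, let $g$ reduce $L$ to $\mathcal L(\Upsilon_\tau)$. By compactness, there is $D$ such that the first letter of $g(w)$ is determined by $w_{0D}$. Let $\Upsilon'$ be $\Upsilon_\tau$ with each $r_J$ replaced by $\mathsf X^Dr_J$.

Let $\square$ be the letter that consists of all the variables $p_{i,J}$. At this letter, every $\upsilon_i$ has a true left operand and a false right operand. Suppose that finitely many copies of $\square$ are inserted before each letter of a word. By induction on $i$, the values of $\upsilon_i$ at the original positions do not change, and each inserted position has the value of the next original one.

Consider the game in which the first player produces $w$, the second produces $v$, and the second wins if $w\in L\Leftrightarrow v\models\Upsilon'$. She wins by playing $\square$ before round $D$ and the first letter of $g(w)$ in round $D$. In each later round she plays the next letter of $g(w)$ if it is already determined, and $\square$ otherwise.

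The winning condition is first-order. By Lemma 9 she has a winning strategy in which each variable of $v$ is given by a pure past formula evaluated on $w$. Substituting the negation normal forms of these formulae into $\Upsilon'$ proves item 1.

The final statement follows because there are finitely many $\tau$ for each pair $(k_\mu,k_\nu)$, and reducibility is transitive and decidable. ∎

## 7 Conclusion

We have determined the number of distinct untils, and of distinct eventualities, that a definable property requires when negation, "next" and the past are free. Both numbers depend only on the topological complexity of the property and are logarithmic in its parity index. We have also shown that the least number of pairs $(M,N)$ guessed by the translation of Lidell and Piterman [10], over all formulae for a given property, is computable.

Two questions remain. The first is to find explicit profiles for the pairs $(k_\mu,k_\nu)$ of Theorem 2. The second concerns size. Our formulae save untils by spending past operators, so they need not lead to automata with fewer states. It would be useful to know how many past subformulae are required to reach, or to approach, the least number of untils.
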